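# A SHORT PROOF OF THE RATE OF CONVERGENCE OF PROJECTION ESTIMATES AND OF THEIR ANOVA COMPONENTS

Claude

*Autonomous unpublished manuscript*

A short proof is given of the theorem of Huang (1998) on the rate of convergence of least-squares projection estimates in a possibly misspecified regression model. An identity for the sum of the theoretical and empirical squared errors is combined with the Cauchy–Schwarz inequality and one variance calculation. The proof requires no prior comparison of the two norms, no inversion of the Gram matrix and no probability inequality other than Markov's. The theorem is obtained in full, with the $L_2$ approximation error in place of the larger $L_\infty$ error. Huang's rates for functional ANOVA models and their components are then derived under his original hypotheses.

*AMS subject classifications.* Primary 62G08; secondary 62G20.

*Key words and phrases.* ANOVA, least squares, misspecification, random design, rate of convergence, tensor product.

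## 1. Introduction.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$, in which $Y$ is real and $X$ has a density $f_X$ bounded away from zero and infinity on its range, a compact Euclidean set $\mathscr X$. The regression function $\mu(x)=E(Y\mid X=x)$ and the conditional variance $\sigma^2(x)=\operatorname{var}(Y\mid X=x)$ are taken to be bounded. For functions of $(x,y)$, and in particular for functions of $x$ alone, write $E(f)=E[f(X,Y)]$ and

$$\langle f,g\rangle=E(fg),\qquad \langle f,g\rangle_n=\frac1n\sum_{i=1}^n f(X_i,Y_i)\,g(X_i,Y_i).$$

These are the *theoretical* and *empirical* inner products, with norms $\|\cdot\|$ and $\|\cdot\|_n$. Theoretical inner products of random functions are computed with the sample held fixed.

The model is a closed subspace $H$ of the square-integrable functions on $\mathscr X$. It need not contain $\mu$, and the target is the theoretical orthogonal projection $\mu^*$ of $\mu$ onto $H$. Estimation takes place in a linear space $G\subset H$ of bounded functions, which may depend on $n$ and has finite dimension $N_n\ge1$. No nonzero member of $G$ may vanish almost everywhere. By a *fit* to a function $z$ we mean a minimizer $u\in G$ of $\|z-u\|_n$, that is, a solution of the normal equations

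$$\langle z-u,g\rangle_n=0,\qquad g\in G. \tag{1}$$

If there are several solutions, any measurable choice will do. The projection estimate $\hat\mu$ is a fit to the response $z(x,y)=y$.

The main theorem of Huang (1998) gives the rate at which $\hat\mu$ approaches $\mu^*$ in both norms, for each of three parts of the error. Its proof first shows, by chaining and Bernstein's inequality, that the norms are equivalent on $G$ with high probability. Each part of the error is then bounded in one norm by an argument of its own, and the bound is carried over to the other norm.

Most other treatments also have two stages. One shows that the empirical Gram matrix is well conditioned, and the other bounds the error on that event. The shortest first stage known to us is that of Newey (1997), who computes the expected squared Frobenius distance between the Gram matrix and the identity. Cohen, Davenport and Leviatan (2013), Hsu, Kakade and Zhang (2014) and Belloni, Chernozhukov, Chetverikov and Kato (2015) use matrix concentration inequalities. These deeper tools allow $N_n$ to grow faster than it may in Huang's theorem or here. Mourtada and Rosasco (2022) avoid the first stage by exchangeability and operator convexity, but their result concerns ridge regression in a correctly specified model. The simplest proof of Huang's theorem that we can assemble from this literature joins Newey's first stage to the second stage of Cohen, Davenport and Leviatan.

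The proof below has a single stage. We adjoin the rescaled residual to an orthonormal basis of $G$. The sum of the two squared errors is then one value of a centered bilinear form on the enlarged system, and the Cauchy–Schwarz inequality bounds it outright. From the two-stage proof we retain only the variance calculation, which is due to the authors just named and is now made once. The eigenvalue bound, the restriction to a good event, the matrix inversion and the passage between norms all drop out.

Two further ingredients are familiar from other settings. The theoretical and empirical excess risks are known to add up to a centered empirical process, a fact used in model selection; see Arlot and Massart (2009) and Saumard (2012). The response is treated as an extra column of the design by Woodruff (2014) and Catoni (2016). Our contribution is their combination in Lemma 1, together with the shorter treatment of ANOVA components in Section 5. That treatment uses an inequality of Stone (1994), which we reprove in the form needed.

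Section 2 states the general theorem, and Section 3 states its consequences for functional ANOVA models. These results are derived in Sections 4 and 5 from lemmas that are proved in Section 6. The whole proof of the general theorem consists of display (2), Section 4 and the proof of Lemma 1. No result of the cited papers is assumed.

To handle both norms together, we use the seminorm $\|\cdot\|_+$ given by

$$\|f\|_+^2=\|f\|^2+\|f\|_n^2 .$$

The supremum norm on $\mathscr X$ is $\|\cdot\|_\infty$. For numbers $b_n\ge0$, we write $W_n=O_P(b_n)$ if $\limsup_nP(|W_n|>cb_n)\to0$ as $c\to\infty$.

## 2. The general rate of convergence.

### 2.1. *Three parts of the error.*

Let $\tilde\mu$ be a fit to $\mu$, and let $\bar\mu$ be the theoretical orthogonal projection of $\mu$ onto $G$. Following Huang (1998), we write

$$\hat\mu-\mu^*=(\hat\mu-\tilde\mu)+(\tilde\mu-\bar\mu)+(\bar\mu-\mu^*)$$

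and call the terms, in order, the variance component, the estimation bias and the approximation error.

### 2.2. *The constants.*

Put

$$A_n=\sup_{g\in G,\ \|g\|\le1}\|g\|_\infty,\qquad \rho_n=\inf_{g\in G}\|g-\mu^*\|_\infty,\qquad \eta_n=\inf_{g\in G}\|g-\mu^*\|,$$

so that $\eta_n\le\rho_n$. The constant $B=\|\mu-\mu^*\|_\infty$ measures misspecification and is finite when $\mu^*$ is bounded.

Let $\phi_1,\dots,\phi_{N_n}$ be a theoretically orthonormal basis of $G$, and put $K=\sum_j\phi_j^2$. The maximum of $(\sum_jb_j\phi_j(x))^2$ over $\sum_jb_j^2\le1$ is $K(x)$. This gives the standard formulas

$$K(x)=\max_{g\in G,\ \|g\|\le1}g^2(x),\qquad \|K\|_\infty=A_n^2,\qquad E(K)=N_n. \tag{2}$$

In particular $E(K^2)\le A_n^2N_n$, so Huang's condition $A_n^2N_n/n\to0$ implies

$$E(K^2)=o(n)\quad\text{and}\quad A_n^2=O(n). \tag{3}$$

### 2.3. *The theorem.*

**THEOREM 1.** *Let $\mu^*$ be bounded. Assume that $A_n^2N_n/n\to0$ or, more generally, that (3) holds. Then:*

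(i) (*variance component*) $\|\hat\mu-\tilde\mu\|_+^2=O_P(N_n/n)$;

(ii) (*estimation bias*) $\|\tilde\mu-\bar\mu\|_+^2=O_P(B^2N_n/n+\eta_n^2)$;

(iii) (*approximation error*) $\|\bar\mu-\mu^*\|^2=\eta_n^2$ *and* $\|\bar\mu-\mu^*\|_n^2=O_P(\eta_n^2)$.

*Hence* $\|\hat\mu-\mu^*\|_+^2=O_P(N_n/n+\eta_n^2)$.

REMARKS. (i) Since $\eta_n\le\rho_n$ and $\|\cdot\|_+$ dominates both norms, this contains every assertion of Theorem 1 of Huang (1998).

(ii) When $\mu\in H$ we have $B=0$, and we recover Huang's Theorem 4 without its term $A_n\eta_n/\sqrt n$. Thus approximation in $L_2$ needs neither a separate proof nor a correctly specified model.

## 3. Functional ANOVA models.

### 3.1. *The spaces.*

Now let $\mathscr X=\mathscr X_1\times\cdots\times\mathscr X_L$, with compact Euclidean factors. Fix a collection $\mathscr S$ of subsets of $\{1,\dots,L\}$ that is *hierarchical*, meaning closed under taking subsets. For $s\in\mathscr S$, let $H_s$ consist of the square-integrable functions of the variables $x_l$, $l\in s$.

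For each $l$, choose a finite-dimensional space $G_l$ of bounded functions on $\mathscr X_l$ that contains the constants. Let $G_s$ be the span of the products $\prod_{l\in s}g_l(x_l)$ with $g_l\in G_l$. Both $H_\emptyset$ and $G_\emptyset$ consist of the constants. The spaces of Section 1 are taken to be

$$H=\sum_{s\in\mathscr S}H_s,\qquad G=\sum_{s\in\mathscr S}G_s .$$

### 3.2. *The components.*

The terms of lower order than $s$ form the spaces $H_s^-=\sum_{r\subsetneq s}H_r$ and $G_s^-=\sum_{r\subsetneq s}G_r$, where an empty sum is $\{0\}$. Let $H_s^0$ be the set of members of $H_s$ that are theoretically orthogonal to $H_s^-$. Let $G_s^0$ be the set of members of $G_s$ that are empirically orthogonal to $G_s^-$.

We check in Section 5 that $H$ is closed and that $\mu^*=\sum_s\mu_s^*$ for essentially unique $\mu_s^*\in H_s^0$. We also check that, with probability tending to one, every $g\in G$ has a unique expansion $\sum_sg_s$ with $g_s\in G_s^0$. The latter expansion defines the components $\hat\mu_s$, $\tilde\mu_s$ and $\bar\mu_s$.

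### 3.3. *Rates of convergence.*

Let $N_s$, $A_s$ and $K_s$ be the analogs for $G_s$ of $N_n$, $A_n$ and $K$. Put

$$\eta_s=\inf_{g\in G_s}\|g-\mu_s^*\|,\qquad \delta_n=\sum_{s\in\mathscr S}\Big(\frac{N_s}{n}+\eta_s^2\Big).$$

**THEOREM 2.** *For every $s\in\mathscr S$, let $\mu_s^*$ be bounded and let $A_s^2N_s/n\to0$. Then (3) holds, and so do the conclusions of Theorem 1, in which $N_n\le\sum_sN_s$ and $\eta_n\le\sum_s\eta_s$.*

**THEOREM 3.** *Under the same hypotheses, every $s\in\mathscr S$ satisfies:*

(i) (*variance component*) $\|\hat\mu_s-\tilde\mu_s\|_+^2=O_P(\sum_{r\in\mathscr S}N_r/n)$;

(ii) (*estimation bias*) $\|\tilde\mu_s-\bar\mu_s\|_+^2=O_P(\delta_n)$;

(iii) (*approximation error*) $\|\bar\mu_s-\mu_s^*\|_+^2=O_P(\delta_n)$.

*Hence* $\|\hat\mu_s-\mu_s^*\|_+^2=O_P(\delta_n)$.

REMARKS. (i) As $\eta_s$ is at most the corresponding $L_\infty$ error, these statements contain Theorems 2, 3 and 5 of Huang (1998).

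(ii) Huang's proof of his Theorem 2 passes from $A_s^2N_s/n\to0$ for all $s$ to $A_n^2N_n/n\to0$. This step can fail when the spaces $G_l$ are of different types. Take the additive model with $X$ uniform on $[0,1]^2$. Let $G_1$ be the polynomials of degree less than $J\asymp n^{0.3}$, and let $G_2$ be the step functions on $J'\asymp n^{0.45}$ equal intervals. The Legendre basis gives $A_{\{1\}}^2=J^2$, and $A_{\{2\}}^2=J'$. The products $A_s^2N_s$ are therefore $O(n^{0.9})$, whereas $A_n^2N_n\ge J^2J'\asymp n^{1.05}$. Condition (3) does pass from the $G_s$ to their sum, so the theorem is true as he stated it.

## 4. Proof of Theorem 1.

The variance component and the estimation bias are both fits to functions whose theoretical projection onto $G$ is zero. The following bound for such fits is proved in Section 6.

**LEMMA 1.** *Let $z$ be a nonrandom square-integrable function of $(x,y)$ that is theoretically orthogonal to $G$, and let $u$ be a fit to $z$. Then, for every $n$ and every $t>0$,*

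$$P\big(\|u\|_+^2>t\big)\le\frac{2E(K^2)}{n}+\frac{8E(Kz^2)}{nt}.$$

Take $t=cE(Kz^2)/n$ with $c$ large, or let $t\downarrow0$ if $E(Kz^2)=0$. Under (3), and with $z$ allowed to depend on $n$, this yields

$$\|u\|_+^2=O_P\big(E(Kz^2)/n\big). \tag{4}$$

VARIANCE COMPONENT. By (1), $\hat\mu-\tilde\mu$ is a fit to $z=y-\mu(x)$, which is orthogonal to $G$. By (2), $E(Kz^2)=E(K\sigma^2)\le\|\sigma^2\|_\infty N_n$. Thus (4) gives (i).

ESTIMATION BIAS. By (1), $\tilde\mu-\bar\mu$ is a fit to $z=\mu-\bar\mu$, which is orthogonal to $G$. Since $G\subset H$, the function $\bar\mu$ is also the projection of $\mu^*$ onto $G$, so $\|\mu^*-\bar\mu\|=\eta_n$. By (2),

$$E(Kz^2)\le2E\big[K(\mu-\mu^*)^2\big]+2E\big[K(\mu^*-\bar\mu)^2\big]\le2B^2N_n+2A_n^2\eta_n^2 .$$

Since $A_n^2=O(n)$, (4) gives (ii).

APPROXIMATION ERROR. The function $\bar\mu-\mu^*$ is nonrandom, so $\|\bar\mu-\mu^*\|_n^2$ has mean $\|\bar\mu-\mu^*\|^2=\eta_n^2$. Markov's inequality gives (iii), and the triangle inequality gives the last assertion. □

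## 5. Proofs of Theorems 2 and 3.

The next lemma is a variant of Lemma 3.1 of Stone (1994). Its hypothesis is weaker than orthogonality, so that it covers theoretical and empirical components alike.

**LEMMA 2.** *Let $V$ stand for either $H$ or $G$. For each $s\in\mathscr S$, let $v_s\in V_s$ satisfy*

$$\|v_s\|\le2\|v_s+w\|,\qquad w\in V_s^-. \tag{5}$$

*Then $\sum_s\|v_s\|\le C\|\sum_sv_s\|$, where $C$ depends only on $\#(\mathscr S)$ and the bounds on $f_X$.*

Condition (5) certainly holds if $v_s$ is theoretically orthogonal to $V_s^-$.

EXISTENCE OF THE COMPONENTS. We show by induction on $\#(\mathscr S)$ that $H=\sum_rH_r^0$ and that $H$ is closed, the empty collection being trivial. Let $s$ be maximal in $\mathscr S$. The induction hypothesis for the proper subsets of $s$ shows that $H_s^-$ is closed, whence $H_s=H_s^0+H_s^-$. The hypothesis for $\mathscr S\setminus\{s\}$ then gives $H=\sum_rH_r^0$. By Lemma 2, components are unique, and those of a Cauchy sequence are Cauchy. Each $H_r^0$ is closed, so $H$ is closed.

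In the finite-dimensional space $G$, the same induction yields an expansion into components relative to any inner product.

PROOF OF THEOREM 2. Let $g\in G$ with $\|g\|\le1$. Write $g=\sum_sv_s$, where $v_s\in G_s$ is theoretically orthogonal to $G_s^-$. By (2) and Lemma 2,

$$|g(x)|\le\sum_sK_s(x)^{1/2}\|v_s\|\le C\max_sK_s(x)^{1/2}.$$

Thus $K\le C^2\max_sK_s$. It follows that $E(K^2)\le C^4\sum_sA_s^2N_s=o(n)$ and $A_n^2\le C^2\max_sA_s^2=o(n)$, which proves (3). Also $\mu^*=\sum_s\mu_s^*$ is bounded, so Theorem 1 applies. The bounds on $N_n$ and $\eta_n$ hold because $G=\sum_sG_s$. □

Empirical components are well defined only if the empirical norm is nondegenerate on $G$. For Theorem 3 we therefore use Newey's comparison of the norms, which is a by-product of the proof of Lemma 1.

**LEMMA 3.** *With probability at least $1-4E(K^2)/n$, every $g\in G$ satisfies $\frac12\|g\|^2\le\|g\|_n^2\le2\|g\|^2$.*

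PROOF OF THEOREM 3. By Theorem 2, the event in Lemma 3 has probability tending to one, and we work on it. Each $g\in G$ can then be written as $\sum_sg_s$ with $g_s\in G_s^0$. For $w\in G_s^-$,

$$\|g_s\|^2\le2\|g_s\|_n^2\le2\|g_s+w\|_n^2\le4\|g_s+w\|^2 .$$

This is (5), so Lemma 2 gives

$$\|g_s\|_+\le\sqrt3\,\|g_s\|\le\sqrt3\,C\|g\|. \tag{6}$$

In particular, the components are unique and depend linearly on $g$.

*Variance component and estimation bias.* Apply (6) to $\hat\mu-\tilde\mu$ and to $\tilde\mu-\bar\mu$, and use Theorem 2.

*Approximation error.* Let $p_s$ and $q_s$ be the fits to $\mu_s^*$ in $G_s$ and in $G_s^-$, respectively. Subtracting their normal equations shows that $f_s=p_s-q_s$ lies in $G_s^0$.

By (2), every subspace of $G$ inherits (3). We may therefore apply Theorem 1 twice to the noiseless response $\mu_s^*(X)$. For the pair of spaces $(H_s,G_s)$ the target is $\mu_s^*$, and for $(H_s^-,G_s^-)$ the target is $0$. Hence

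$$\|p_s-\mu_s^*\|_+^2=O_P(N_s/n+\eta_s^2),\qquad \|q_s\|_+^2=O_P(N_s/n),$$

where the second bound is trivial for $s=\emptyset$. Thus $\|f_s-\mu_s^*\|_+^2=O_P(\delta_n)$. Finally, (6) applied to $\bar\mu-\sum_rf_r$ gives

$$\|\bar\mu_s-f_s\|_+\le\sqrt3\,C\Big(\|\bar\mu-\mu^*\|+\sum_r\|\mu_r^*-f_r\|\Big)=O_P(\delta_n^{1/2}).$$

Part (iii) and the last assertion follow by the triangle inequality. □

## 6. Proofs of the lemmas.

Let $D$ denote the bilinear form $D(f,g)=\langle f,g\rangle_n-\langle f,g\rangle$, and write $N=N_n$.

PROOF OF LEMMA 1. We have $\langle z,u\rangle_n=\|u\|_n^2$ by (1), and $\langle z,u\rangle=0$ by hypothesis. Therefore

$$W:=\|u\|_n^2+\|u\|^2=D(2z-u,\,u).$$

Adjoin $\phi_0=2z/\sqrt t$ to the basis, and set

$$S=\sum_{j=0}^N\sum_{k=1}^ND(\phi_j,\phi_k)^2 .$$

If $u=\sum_{k\ge1}b_k\phi_k$, then $2z-u=\sqrt t\,\phi_0-\sum_{j\ge1}b_j\phi_j$ and $\sum_kb_k^2=\|u\|^2\le W$. Expanding $D(2z-u,u)$ and applying the Cauchy–Schwarz inequality to the double sum, we get

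$$W^2\le(t+W)\,W\,S .$$

So $W>t$ forces $S\ge\frac12$. Each $D(\phi_j,\phi_k)$ is a centered average of $n$ independent copies of $\phi_j\phi_k$, so its second moment is at most $E(\phi_j^2\phi_k^2)/n$. By Markov's inequality,

$$P(W>t)\le2E(S)\le\frac2n\sum_{j=0}^N\sum_{k=1}^NE(\phi_j^2\phi_k^2)=\frac2n\,E\Big[\Big(\frac{4z^2}{t}+K\Big)K\Big].\qquad\square$$

PROOF OF LEMMA 2. As in Stone's argument, we remove one maximal term at a time. Let $M_s$ average a function over the variables $x_l$, $l\notin s$, with respect to the uniform distribution. By Jensen's inequality, $M_s$ is a contraction in $L_2$ of Lebesgue measure. Hence $\|M_sf\|\le\kappa\|f\|$, where $\kappa^2=\sup f_X/\inf f_X$. Also $M_s$ fixes each member of $V_s$ and maps $V_r$ into $V_{r\cap s}$. For $V=G$, this is seen on the products that span $G_r$.

List $\mathscr S$ as $s_1,\dots,s_m$ in order of nonincreasing size, and put $w_k=\sum_{j\ge k}v_{s_j}$. For $j>k$, the set $s_j\cap s_k$ is a proper subset of $s_k$, so $M_{s_k}w_k\in v_{s_k}+V_{s_k}^-$. By (5),

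$$\|v_{s_k}\|\le2\kappa\|w_k\|,\qquad\text{and hence}\qquad \|w_{k+1}\|\le(1+2\kappa)\|w_k\| .$$

Summing the resulting geometric series gives $\sum_k\|v_{s_k}\|\le(1+2\kappa)^m\|w_1\|$. □

PROOF OF LEMMA 3. Put $S_0=\sum_{j,k=1}^ND(\phi_j,\phi_k)^2$. As in the proof of Lemma 1, $E(S_0)\le E(K^2)/n$, and

$$\big|\|g\|_n^2-\|g\|^2\big|=|D(g,g)|\le S_0^{1/2}\|g\|^2,\qquad g\in G.$$

The stated inequalities hold when $S_0\le\frac14$, and $P(S_0>\frac14)\le4E(K^2)/n$. □

## REFERENCES

ARLOT, S. and MASSART, P. (2009). Data-driven calibration of penalties for least-squares regression. *J. Mach. Learn. Res.* **10** 245–279.

BELLONI, A., CHERNOZHUKOV, V., CHETVERIKOV, D. and KATO, K. (2015). Some new asymptotic theory for least squares series: pointwise and uniform results. *J. Econometrics* **186** 345–366.

CATONI, O. (2016). PAC-Bayesian bounds for the Gram matrix and least squares regression with a random design. arXiv:1603.05229.

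COHEN, A., DAVENPORT, M. A. and LEVIATAN, D. (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.* **13** 819–834.

HSU, D., KAKADE, S. M. and ZHANG, T. (2014). Random design analysis of ridge regression. *Found. Comput. Math.* **14** 569–600.

HUANG, J. Z. (1998). Projection estimation in multiple regression with application to functional ANOVA models. *Ann. Statist.* **26** 242–272.

MOURTADA, J. and ROSASCO, L. (2022). An elementary analysis of ridge regression with random design. arXiv:2203.08564.

NEWEY, W. K. (1997). Convergence rates and asymptotic normality for series estimators. *J. Econometrics* **79** 147–168.

SAUMARD, A. (2012). Optimal upper and lower bounds for the true and empirical excess risks in heteroscedastic least-squares regression. *Electron. J. Stat.* **6** 579–655.

STONE, C. J. (1994). The use of polynomial splines and their tensor products in multivariate function estimation (with discussion). *Ann. Statist.* **22** 118–171.

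WOODRUFF, D. P. (2014). Sketching as a tool for numerical linear algebra. *Found. Trends Theor. Comput. Sci.* **10** 1–157.
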